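# Identifying Nonlinear Equilibrium Flow Networks from One Labeled Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit flow networks learn a constitutive relationship from the flows on a set of labeled edges. This paper asks how small that set can be when supply and demand can be varied at every node. We consider edge laws that vanish at the origin, have slopes between two positive constants, and have limiting slopes at $\pm\infty$. Within this class, we prove that one label is enough whenever the graph is 2-connected and its laws are nonlinear. The flow on any single edge, as a function of supply and demand, determines the graph and every law, up to the unit of potential. The laws may differ from edge to edge, and nothing is assumed to be generic. For analytic models with $r$ parameters, $r+1$ random noiseless readings of that edge suffice. In contrast, a linear network on the complete graph with $n$ nodes needs $n-O(\sqrt n)$ labeled edges. We also show that the theorem fails without the slope bounds.

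## 1 Introduction

The operator of a power or water network often knows what enters and leaves each node, but measures few of the lines or pipes in between. The remaining flows must be inferred from a model, and the model must be calibrated from the same few measurements.

Several learning methods address this task. The methods of [2, 3] rest on conservation of mass, which on its own determines the flows only after one edge per independent cycle has been labeled. Smith, Seccamonte, Swami, and Bullo [1] add a trainable constitutive relationship. Their *implicit flow network* (IFN) fits edge weights and a nonlinear flow function to the labeled edges, and then predicts the others.

But a model that fits the labels may still be wrong elsewhere. How many edges must be labeled to rule this out, if the network can be observed under varying supply and demand? The linear case is discouraging. There, the flow on a labeled edge is a linear function of the input, so it supplies $n-1$ numbers, while there may be $\binom n2$ unknown weights. A nonlinear network has far more unknowns, since each edge may carry an unknown function. We show that, under the slope conditions above, it nevertheless needs only one label in each 2-connected block.

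### 1.1 Contributions

We work with *admissible* laws (Definition 2.1). These include the laws produced by the derivative-constrained perceptron of [1] with ReLU, tanh, or softplus activation, normalized to vanish at the origin. Our contributions are (i) a proof that one edge, observed under all inputs, determines the graph and laws of every 2-connected network with nonlinear admissible laws, up to scale, (ii) an exact description of the sufficient label sets for such laws on any connected graph, (iii) a reduction to $r+1$ scalar readings for analytic models, (iv) lower bounds on the number of labels for linear laws, and (v) two networks with different graphs and analytic nonlinear laws, violating the slope bounds, that one label cannot distinguish.

### 1.2 Related Work

**Network Identifiability** The closest result that we know is due to Vizuete and Hendrickx [4]. For fully excited directed networks with additively separable nonlinear edge dynamics, they show that it suffices to measure one node in each sink component. Their graph is known, and their edges have delays, so the network can be unfolded into an explicit composition of functions. Here the graph is unknown and only equilibria are observed, so all edges act on the measurement simultaneously. The shift argument in our Lemma A.3 is a relative of [4, Lemma 2]. Vanelli and Hendrickx [5] obtain generic local identifiability from few excitations and measurements, given the graph and the nonlinearity. The methods of [6, 7] for undirected nonlinear networks measure the states of all nodes.

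**Nonlinear Inverse Problems** Johnson [8] recovers nonlinear laws on suitable known planar graphs from full boundary data. The principle that nonlinearity can help an inverse problem is well established for differential equations [9]. In particular, Salo and Tzou [10] recover the coefficient $q$ in $\Delta u+qu^m=0$ from measurements at one boundary point. Their method expands around a known linear operator. In our problem the linear part is also unknown, and linearized data generally do not determine it (Theorem 3.1).

**Neural Network Identifiability** Feedforward networks with a known activation can be recovered, under nondegeneracy assumptions, from their complex singularities [11] or the boundaries of their linear regions [12]. We borrow from this literature the idea of isolating one unit and reading off its ridge direction.

### 1.3 Preliminaries and Notation

All graphs $G=(\mathcal V,\mathcal E)$ are simple and connected, with $n=|\mathcal V|\ge3$. A graph is *2-connected* if it stays connected after any one node is deleted. Let $\mathbf e_i$ be the unit vector of node $i$. An edge $e$ oriented from $i$ to $j$ has incidence vector $b_e=\mathbf e_i-\mathbf e_j$, and $B$ is the matrix with these columns. We write $[c]$ for $\operatorname{diag}(c)$.

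Reversing an edge replaces its law $h(y)$ by $-h(-y)$ and has no physical effect. We therefore orient edges as convenient, in the same way in any two networks being compared.

## 2 Identification from One Edge

**Definition 2.1** (Admissible Network). A function $h:\mathbb R\to\mathbb R$ with $h(0)=0$ is an *admissible law* if

1. its difference quotients lie in an interval $[d_{\min},d_{\max}]\subset(0,\infty)$, and
2. it has *end slopes* $c^\pm$, meaning that $h(y+z)-h(y)\to c^\pm z$ as $y\to\pm\infty$, for every $z$.

A law is *nonlinear* if it is not of the form $h(y)=cy$. An *admissible network* $N$ is a graph $G$ with an admissible law $h_e$ on each edge. For an input $u\in\mathbb 1^\perp$, its flow $\mathrm{FN}(N,u)$ is the unique $f$ for which some potential $x\in\mathbb R^{\mathcal V}$ satisfies

$$Bf=u,\qquad f_e=h_e(b_e^\top x)\quad\forall e\in\mathcal E. \tag{1}$$

The IFN is the case $h_e=a_eh$. Condition 1 is the slope constraint of [1], without differentiability. Condition 2 holds whenever $h'$ has limits at $\pm\infty$, as it does for the perceptrons listed in Section 1.1.

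Flows cannot reveal the unit of potential, since replacing every $h_e(y)$ by $h_e(\lambda y)$ leaves them unchanged. Our main result says that this is the only ambiguity.

**Theorem 2.2** (One Label). *Let $N$ and $\tilde N$ be admissible networks on the same nodes, both containing the edge $o$. Suppose that $G$ is 2-connected and that $h_e$ is nonlinear for every edge $e\ne o$ of $G$. If*

$$\mathrm{FN}(N,u)_o=\mathrm{FN}(\tilde N,u)_o\qquad\forall u\in\mathbb 1^\perp, \tag{2}$$

*then $\tilde G=G$, and there is $\lambda>0$ such that $\tilde h_e(\lambda y)=h_e(y)$ for all $e\in\mathcal E$ and $y\in\mathbb R$. In particular, the networks have the same flows on all edges for all inputs.*

The competitor $\tilde N$ is not assumed to be 2-connected or nonlinear. If both networks are IFNs, the conclusion reads $\tilde a=\mu a$ and $\tilde h(\lambda y)=h(y)/\mu$ for some $\lambda,\mu>0$.

### 2.1 Isolating the Edges

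The proof, given in Appendix A, uses large inputs to make edges behave linearly. If only one edge $k$ remains nonlinear, then each potential is a linear function of $u$ plus a function of $\ell^\top u$. Here $\ell$ is the potential of a unit current between the ends of $k$. In a 2-connected graph, those ends are the only maximum and minimum of $\ell$, so the direction of $\ell$ identifies the edge.

The difficulty is that $k$ may then have no influence on the label. This already happens in the complete graph on four nodes with identical odd laws, where the edge opposite $o$ is the middle of a balanced Wheatstone bridge. We therefore keep a whole shortest path from $o$ to $k$ nonlinear, and pass information along it one node at a time. The mechanism is reciprocity. If two networks always agree on the potential of a node, then injecting flow at that node does not change their disagreement anywhere else.

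### 2.2 Placing the Labels

We say that $\mathcal E_l\subseteq\mathcal E$ is *sufficient* for $N$ if every admissible network on $G$ that has the same flows as $N$ on $\mathcal E_l$, for all inputs, has the same flows on every edge.

**Corollary 2.3** (Label Placement). *Let $N$ be an admissible network whose laws are all nonlinear. Then $\mathcal E_l$ is sufficient if and only if it contains an edge of every maximal 2-connected subgraph of $G$.*

### 2.3 Counting the Readings

For analytic models, a theorem of Sontag [13] replaces "all inputs" by finitely many.

**Corollary 2.4** (Finitely Many Readings). *Let $N$ be as in Theorem 2.2, with real-analytic laws. Let $N_\theta$, for $\theta$ in an open subset of $\mathbb R^r$, be admissible networks on a fixed graph on the same nodes that contains $o$, with laws jointly analytic in $(y,\theta)$. Draw $u_1,\dots,u_{r+1}$ independently from any density on $\mathbb 1^\perp$. Almost surely, every $\theta$ with*

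$$\mathrm{FN}(N_\theta,u_i)_o=\mathrm{FN}(N,u_i)_o,\qquad i=1,\dots,r+1,$$

*satisfies the conclusion of Theorem 2.2 with $\tilde N=N_\theta$.*

For an IFN with free edge weights and a tanh or softplus perceptron of width $K$, we may take $r=|\mathcal E|+3K$, treating the rescaled output weights as parameters. The density may be concentrated near any operating point.

## 3 Comparison with Linear Models

As observed in [1], the optimization models of [2, 3] correspond to a linear constitutive relationship. Linear networks on dense graphs need many labels, however many inputs are observed.

**Theorem 3.1** (Linear Laws). *Let $N$ be a 2-connected network with linear admissible laws. Suppose that a set of $l\ge1$ labels is sufficient, even if only against linear competitors. Then $l\ge|\mathcal E|/n$. If $G$ is complete, then $l\ge n-1-\sqrt{2n}$.*

In particular, one label is insufficient for every 2-connected linear network other than a cycle.

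## 4 The Role of the Slope Bounds

The slope bounds enter [1] to make a fixed point iteration contract. They also matter for identification. Consider the inverse laws

$$g(f)=\arctan\Big(\tfrac1{\sqrt3}\tanh\tfrac f2\Big),\qquad \tilde g(f)=\arctan\Big(\sqrt3\tanh\tfrac f2\Big),$$

which give the potential drop as a function of the flow. They are odd, analytic, and strictly increasing, but their slopes decay to zero.

**Theorem 4.1** (Indistinguishable Networks). *Let $N$ be the 4-cycle with edges $13,23,14,24$, all with inverse law $g$. Let $\tilde N$ have edges $14,24$ with inverse law $g$ and edges $12,23,31$ with inverse law $\tilde g$. For every input, both networks have a unique equilibrium flow, and their flows agree on the edges $14$ and $24$.*

The identity behind this example is not new. It is the symmetric case of the classical star–triangle relation for circle patterns [14], with flows in the role of logarithmic radii. We include an elementary verification.

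Equilibrium flows are acyclic, so $|f_e|\le\|u\|_1/2$. Continuing $g$ and $\tilde g$ along their tangents outside $[-M,M]$ therefore gives nonlinear admissible networks with different graphs that agree on the edge $14$ whenever $\|u\|_1\le2M$. Thus no fixed bounded set of inputs can replace $\mathbb 1^\perp$ in Theorem 2.2, even for recovering the graph.

## 5 Conclusion

We have shown that, for nonlinear admissible laws and freely varying inputs, one labeled edge determines its entire 2-connected block. The statement fails for linear laws, and it fails without the slope bounds.

The result has some limitations. It concerns many inputs, whereas the experiments of [1] use one input per network. It assumes exact data and access to every node, and we give no stability estimate or efficient reconstruction algorithm. The exact sine and Hazen–Williams laws are not admissible, although the perceptrons used to approximate them are. Finally, we do not know whether the end slopes are needed. Laws such as $y+\frac12\sin y$ are the first open case.

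## References

[1] K. D. Smith, F. Seccamonte, A. Swami, and F. Bullo. Physics-informed implicit representations of equilibrium network flows. *NeurIPS*, 2022.

[2] J. Jia, M. T. Schaub, S. Segarra, and A. R. Benson. Graph-based semi-supervised & active learning for edge flows. *KDD*, 2019.

[3] A. Silva, F. Kocayusufoglu, S. Jafarpour, F. Bullo, A. Swami, and A. Singh. Combining physics and machine learning for network flow estimation. *ICLR*, 2021.

[4] R. Vizuete and J. M. Hendrickx. Nonlinear network identifiability with full excitations. arXiv:2405.07636.

[5] M. Vanelli and J. M. Hendrickx. Local identifiability of networks with nonlinear node dynamics. arXiv:2412.08472.

[6] D. Deka, S. Backhaus, and M. Chertkov. Tractable structure learning in radial physical flow networks. arXiv:1608.05064.

[7] M. Sharf and D. Zelazo. Network identification for diffusively-coupled systems with minimal time complexity. arXiv:1903.04923.

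[8] W. Johnson. Circular planar resistor networks with nonlinear and signed conductors. Preprint, 2012.

[9] Y. Kurylev, M. Lassas, and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Inventiones Mathematicae*, 212, 2018.

[10] M. Salo and L. Tzou. Inverse problems for semilinear elliptic PDE with measurements at a single point. arXiv:2202.05290.

[11] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

[12] D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[13] E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Advances in Computational Mathematics*, 5:245–268, 1996.

[14] V. V. Bazhanov, V. V. Mangazeev, and S. M. Sergeev. Faddeev–Volkov solution of the Yang–Baxter equation and discrete conformal symmetry. arXiv:hep-th/0703041.

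# A Proofs

## A.1 Preliminary Lemmas

Fix a ground node $t$, and let $\mathcal X=\{x\in\mathbb R^{\mathcal V}:x_t=0\}$ be the space of *states*. Its dual is $\mathbb 1^\perp$. The map

$$U:\mathcal X\to\mathbb 1^\perp,\qquad U(x)=\sum_eb_eh_e(b_e^\top x),$$

is Lipschitz and is the gradient of a strongly convex function. Hence it is a bi-Lipschitz bijection, with constants depending only on $G$ and the slope bounds. Its inverse $X$ is the gradient of the convex conjugate $J$, so $X_v$ is the derivative of $J$ in the direction $\mathbf e_v-\mathbf e_t$. If laws with common slope bounds converge pointwise, then $U$ and $X$ converge locally uniformly.

For $v\ne t$, a *$v$-line* is a set of inputs $\{u+\tau(\mathbf e_v-\mathbf e_t):\tau\in\mathbb R\}$, or the corresponding curve of states.

For an admissible law $h$, define

$$h^{[\beta]}(y)=h(\beta+y)-h(\beta),\qquad h^{[\pm\infty]}(y)=c^\pm y,\qquad h^\infty(y)=\lim_{j\to\infty}h(jy)/j.$$

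All of these are admissible, and $h^{[\beta]}(y)$ is continuous in $\beta\in[-\infty,\infty]$. By telescoping, $h^\infty(y)=c^\pm y$ for $\pm y\ge0$.

**Lemma A.1** (No Periods). *Let $h,\tilde h$ be admissible, with $h$ nonlinear. If $h(y+z)-h(y)$ is constant in $y$, then $z=0$. Moreover, $\tilde h^{[\beta]}=h$ for at most one $\beta\in[-\infty,\infty]$, and any such $\beta$ is finite.*

*Proof.* Suppose $z\neq0$. For each $z'$, the function $h(y+z')-h(y)$ has period $z$ and tends to $c^+z'$, so it equals $c^+z'$. Then $h$ is linear, a contradiction. In the second claim, $\beta$ is finite because $h$ is nonlinear. Two solutions $\beta,\beta'$ give $h^{[\beta'-\beta]}=h$, so $\beta=\beta'$ by the first claim. ∎

**Lemma A.2** (Maximum Principle). *Let $L=B[c]B^\top$ with $c>0$, and let $Lz=\mathbf e_i-\mathbf e_j$ with $i\neq j$. Then $z$ attains its maximum at $i$ and its minimum at $j$. If $G$ is 2-connected, it attains them nowhere else. Consequently, in a 2-connected admissible network, $x_v-x_{v'}$ is an increasing bijection of $\tau\in\mathbb R$ onto $\mathbb R$ along every $v$-line, for each $v'\ne v$.*

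*Proof.* The node $j$ is not a maximizer, since $(Lz)_j<0$. If $p\ne i$ is a maximizer, then $(Lz)_p=0$, so all its neighbors are maximizers. Hence every path from $p$ to $j$ passes through $i$, and $i$ is a maximizer. In a 2-connected graph some such path avoids $i$, so $p$ cannot exist. Minima are treated in the same way.

The difference of two states on a $v$-line solves $L\,\Delta x=\Delta\tau(\mathbf e_v-\mathbf e_t)$, where $c$ consists of difference quotients of the laws. By the first part and compactness of $[d_{\min},d_{\max}]^{\mathcal E}$, the ratio $(\Delta x_v-\Delta x_{v'})/\Delta\tau$ has a positive lower bound. ∎

**Pairs** A *pair* consists of two admissible networks $N,\tilde N$ on $\mathcal V$, with $G$ 2-connected. We assign the zero law to a missing edge. For a common input, let $x$ and $\tilde x$ be the two states. Write

$$\tilde x=\Phi(x),\qquad w=x-\tilde x,\qquad y_e=b_e^\top x,\qquad \tilde y_e=b_e^\top\tilde x.$$

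The map $\Phi=\tilde X\circ U$ is a bi-Lipschitz bijection that fixes $0$.

A node $v$ is *locked* if $w_v=0$ for every input. The ground is always locked. An edge is *neutral* if $h_e=\tilde h_e$ and either this law is linear or both ends are locked. On a neutral edge, $f_e-\tilde f_e$ is a fixed linear function of $w$.

**Lemma A.3** (Locked Nodes). *Let $v\ne t$ be locked in a pair. The following are true:*

1. *$w$ is constant on every $v$-line;*
2. *if all neighbors of $v$ in $G$ are locked, then changing $x_v$ alone leaves $w$ unchanged, and the two networks have the same edges and laws at $v$;*
3. *if $k=\{v,v'\}$ is a nonlinear edge of $N$, and every other edge at $v$ in either graph is neutral, then $\tilde h_k=h_k$ and $v'$ is locked. In particular, $k$ is neutral.*

*Proof.* To prove statement 1, note that the derivative of $J-\tilde J$ in the direction $\mathbf e_v-\mathbf e_t$ is $w_v=0$. So $J-\tilde J$ is invariant in that direction, and so is its gradient $w$.

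For statement 2, changing $x_v$ changes $u$ by a vector in $\mathbb 1^\perp$ supported on locked nodes. This preserves $w$ by statement 1. In particular, $\Phi(\sigma\mathbf e_v)=\sigma\mathbf e_v$ for all $\sigma$. Conservation at each node $p\neq v$ then equates the two laws on $\{v,p\}$.

For statement 3, orient $k$ away from $v$. Conservation at $v$ gives

$$h_k(y_k)-\tilde h_k(y_k+w_{v'})=\Lambda(w)$$

with $\Lambda$ linear. On each $v$-line, $w$ is constant and $y_k$ takes every real value. The line through $0$ gives $\tilde h_k=h_k$. On every other line, Lemma A.1 then gives $w_{v'}=0$. ∎

**Limits of Pairs** The *blow-down* of a pair has laws $h_e^\infty$ and $\tilde h_e^\infty$. We mark its quantities with $\infty$, so that $\Phi^\infty(\xi)=\lim_j\Phi(j\xi)/j$. Locked nodes remain locked in the blow-down.

Given $\xi\in\mathcal X$, choose a sequence of integers $j\to\infty$ along which every $b_e^\top\Phi(j\xi)$ converges in $[-\infty,\infty]$. The resulting *limit pair along $\xi$* has laws

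$$\lim_j h_e^{[\,jb_e^\top\xi\,]}\qquad\text{and}\qquad\lim_j\tilde h_e^{[\,b_e^\top\Phi(j\xi)\,]}.$$

With $u_j=U(j\xi)$, its state maps are the limits of $X(u_j+\cdot)-X(u_j)$ and $\tilde X(u_j+\cdot)-\tilde X(u_j)$, and likewise for its flows. We use three properties.

**(P1)** Locked nodes, neutral edges, and the identity (2) are preserved in a limit pair.

**(P2)** An edge of $N$ with $b_e^\top\xi=0$ keeps its law. Any other edge of $N$ becomes linear, with the end slope selected by the sign of $b_e^\top\xi$. An edge of $\tilde N$ with $b_e^\top\Phi^\infty(\xi)\ne0$ becomes linear, with the end slope selected by that sign. Linear laws do not change.

**(P3)** For each edge $k$ of $G$, the hyperplane $\{\xi\in\mathcal X:b_k^\top\xi=0\}$ has a dense subset on which $b_e^\top\xi\neq0$ for all other edges of $G$, and $b_e^\top\Phi^\infty(\xi)=0$ for at most one edge of $\tilde G$.

The first two follow from the construction. For (P3), the hyperplane has dimension $n-2$, while the excluded points lie in finitely many Lipschitz images of spaces of dimension $n-3$.

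**Lemma A.4** (Recognizing an Edge). *Let $v\ne t$ be locked in a pair, and let $k=\{v,v'\}$ be a nonlinear edge of $N$. Then $k$ is a nonlinear edge of $\tilde N$, and $v'$ is locked in the blow-down.*

*Proof.* Orient $k$ away from $v$, take $\xi$ from (P3), and work in a limit pair along $\xi$. The only nonlinear edge of its first network is $k$. Write $h_k(y)=d_{\min}y+\rho(y)$, so that $\rho$ is nondecreasing and nonlinear. Let $L:\mathcal X\to\mathbb 1^\perp$ be the Laplacian obtained by dropping $\rho$, and let $\ell=L^{-1}b_k$. Then

$$x=L^{-1}u-\rho(y_k)\ell,\qquad y_k+(b_k^\top\ell)\rho(y_k)=\ell^\top u. \tag{3}$$

Since $b_k^\top\ell>0$, the second equation gives $\rho(y_k)=\chi(\ell^\top u)$ for a function $\chi$ with $\chi(0)=0$. This function is nonlinear because $\rho$ is. By Lemma A.2, $\ell_v>\ell_t=0$. Hence $x_v$ is linear along a line of inputs through $0$ exactly when that line is orthogonal to $\ell$.

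The second network has at most one nonlinear edge. Since $\tilde x_v=x_v$, it has exactly one, say $m$. By the analogue of (3), $\tilde x_v$ is linear on the hyperplane orthogonal to $\tilde\ell=\tilde L^{-1}b_m$. Therefore $\tilde\ell$ is a nonzero multiple of $\ell$. By Lemma A.2, both ends of $m$ are extrema of $\tilde\ell$, and the only extrema of $\ell$ are $v$ and $v'$. So $m=k$.

It follows from (P2) that $k$ is a nonlinear edge of $\tilde N$ and that $b_k^\top\Phi^\infty(\xi)=0$. By density, $w^\infty_{v'}=w^\infty_v=0$ on the whole hyperplane $b_k^\top\xi=0$. Every $v$-line of the blow-down meets this hyperplane, and $w^\infty$ is constant on each such line. ∎

**Lemma A.5** (Triangles). *Consider a pair with $\tilde G=G$ and a triangle $p,v_1,v_2$ that avoids $t$. Suppose that $p$ is locked and that all edges other than the three sides are neutral. Suppose also that on each edge $\{p,v_i\}$, the law $h_i$ of $N$ is nonlinear and has the same end slopes as the law $\tilde h_i$ of $\tilde N$. Then $\tilde N=N$.*

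*Proof.* A nonlinear neutral edge joins two locked nodes. Replacing its law by the identity in both networks does not change $\Phi$. We may therefore assume that all edges other than the three sides are linear.

Subtracting the conservation laws shows that $w$ is harmonic at every node outside the triangle, for the conductances of these linear edges. Since $w_p=0$, the vector $w$ is a linear function of $w_1:=w_{v_1}$ and $w_2:=w_{v_2}$. In particular,

$$0=w_t=\pi_1w_1+\pi_2w_2,$$

where $\pi_i$ is the probability that the associated random walk from $t$ first meets the triangle at $v_i$. Since $G-p$ is connected, $\pi_1+\pi_2>0$. By symmetry we may assume $\pi_2>0$. Then $w$ is a linear function of $w_1$ alone.

Let $y_i=x_p-x_{v_i}$, so that $\tilde y_i=y_i+w_i$. Let $\omega(\sigma)$ be the value of $w_1$ at the state $\sigma\mathbf e_{v_2}$, where $y_1=0$. By Lemma A.4, $v_2$ is locked in the blow-down. So by (P2), the edge $\{p,v_2\}$ is neutral in the limit pairs along $\pm\mathbf e_{v_2}$. In each of them, Lemma A.3(3) gives

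$$\tilde h_1^{[\beta]}=h_1,$$

where $\beta$ is a subsequential limit of $\omega(\pm j)$. By Lemma A.1, $\beta$ is finite and is the same for both signs.

We claim that $\omega\equiv\beta$. If not, then by continuity $\omega$ takes some value $\omega^*\ne\beta$ at two points $\sigma_1\ne\sigma_2$. On the $p$-lines through the states $\sigma_i\mathbf e_{v_2}$, the vector $w$ has one common value. Conservation at $p$ therefore gives, on both lines and with the same constant,

$$\Delta_1(y_1)+\Delta_2(y_2)=\text{const},\qquad\text{where }\Delta_i(y)=h_i(y)-\tilde h_i(y+w_i). \tag{4}$$

By Lemma A.2, the $i$th line satisfies $y_2=\gamma_i(y_1)$ for an increasing bijection $\gamma_i$ of $\mathbb R$, with $\gamma_i(0)=-\sigma_i$.

The graphs of $\gamma_1$ and $\gamma_2$ are disjoint. Indeed, suppose that states $x,x'$ on the two lines have the same $(y_1,y_2)$. Then $x'-x$ is constant on the triangle, so adding it to any state changes $u$ by a fixed vector and preserves $(y_1,y_2)$. This translation carries the first line to the second, which contradicts $\gamma_1(0)\ne\gamma_2(0)$.

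Thus $\gamma=\gamma_2^{-1}\circ\gamma_1$ is an increasing bijection without fixed points, and (4) gives $\Delta_1\circ\gamma=\Delta_1$. Iterating either $\gamma$ or $\gamma^{-1}$ sends every point to $+\infty$. But

$$\Delta_1(y)=h_1(y)-h_1(y+\omega^*-\beta)-\tilde h_1(\beta)$$

has a limit at $+\infty$, so it is constant. This contradicts Lemma A.1 and proves the claim.

Now $\beta=\omega(0)=0$, so $\tilde h_1=h_1$ and $\Phi(\sigma\mathbf e_{v_2})=\sigma\mathbf e_{v_2}$ for all $\sigma$. Conservation at $p$ and at $v_1$ equates the laws on the other two sides. ∎

## A.2 Proof of Theorem 2.2

Write $o=\{s,t\}$, oriented from $s$ to $t$, and take $t$ as the ground.

**Step 1: Fixing the Scale** Take $\xi$ from (P3) for the edge $o$. At each state $j\xi$ the flow on $o$ vanishes, so (2) gives $b_o^\top\Phi(j\xi)=0$, and hence $b_o^\top\Phi^\infty(\xi)=0$. In a limit pair along $\xi$, the edge $o$ therefore keeps both of its laws, and all other edges are linear. For the input $\tau b_o$ in this pair,

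$$\tau=h_o(y_o)+Cy_o=\tilde h_o(\tilde y_o)+\tilde C\tilde y_o,$$

where $C>0$ and $\tilde C\ge0$ are the effective conductances of the remaining edges between $s$ and $t$. The flows on $o$ agree, so $Cy_o=\tilde C\tilde y_o$. Since $y_o$ takes every real value, $\tilde C>0$ and $\tilde h_o(\lambda y)=h_o(y)$ for $\lambda=C/\tilde C$.

Return to the original pair, and replace every $\tilde h_e(y)$ by $\tilde h_e(\lambda y)$. Now $\tilde h_o=h_o$, so (2) says that $s$ is locked. It remains to prove that $\tilde N=N$.

**Step 2: The Graph and the End Slopes** We claim that every node is locked in the blow-down. Suppose not. Since $G-t$ is connected, it contains a shortest path

$$s=v_0,\ v_1,\ \dots,\ v_r=v,\ v'$$

from $s$ to the set of nodes that are not locked in the blow-down. This path has no chords. The nodes $v_0,\dots,v_r$ and all neighbors of $v_0,\dots,v_{r-1}$ in $G$ are locked in the blow-down. By Lemma A.3(2), the two networks have the same edges and end slopes at $v_0,\dots,v_{r-1}$.

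Let $Z\subset\mathcal X$ be the space of states that are constant on the path. Take $\xi\in Z$ with no other equal entries, and consider a limit pair along $\xi$. The path edges keep their nonlinear laws in the first network. Any other edge $e$ at $v_0,\dots,v_{r-1}$ has $b_e^\top\Phi^\infty(\xi)=b_e^\top\xi\ne0$, so it becomes neutral. Applying Lemma A.3(3) at $v_0,\dots,v_{r-1}$ in turn shows that $v$ is locked in the limit pair.

By Lemma A.4, $\{v,v'\}$ is a nonlinear edge of the second network of the limit pair. By (P2), $\Phi^\infty(\xi)_v=\Phi^\infty(\xi)_{v'}$. Thus $w^\infty_{v'}=w^\infty_v=0$ at $\xi$, and by continuity on all of $Z$.

Now start from any state of the blow-down. Follow its $v$-line until $x_v=x_{v'}$, and then move $x_{v_0},\dots,x_{v_{r-1}}$ to this common value. These moves end in $Z$, and they preserve $w^\infty$ by Lemma A.3(1) and (2). So $v'$ is locked in the blow-down, a contradiction.

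Therefore $\Phi^\infty$ is the identity. By Lemma A.3(2), $\tilde G=G$ and all end slopes agree.

**Step 3: The Laws up to Translation** Let $k=\{v,v'\}\ne o$ be an edge, and let $v_0,\dots,v_r=v$ be a shortest path from $\{s,t\}$ to $\{v,v'\}$. Call $\xi$ *adapted to $k$* if, for some such path, it is constant on $Q=\{v_0,\dots,v_r,v'\}$ and has no other equal entries. We claim:

$$\text{the two networks of any limit pair along an adapted }\xi\text{ are identical.} \tag{5}$$

Since $s$ is locked, moving the ground from $t$ to $s$ changes neither $w$ nor any potential difference. We may thus assume $v_0=s$, and then $t\notin Q$. By Step 2 and (P2), every edge not contained in $Q$ is neutral in the limit pair. By minimality of the path, the edges contained in $Q$ are the path edges, the edge $k$, and possibly $\{v_{r-1},v'\}$.

If $r=0$ or this last edge is absent, apply Lemma A.3(3) at $v_0,\dots,v_r$ in turn. This proves (5).

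Otherwise, apply it at $v_0,\dots,v_{r-2}$. Then $p=v_{r-1}$ is locked, and all edges other than the sides of the triangle $p,v,v'$ are neutral. By Lemma A.4, the two sides at $p$ are nonlinear in the second network of the limit pair. Their laws are therefore translates of the original $\tilde h_e$ by finite amounts, and by Step 2 they have the same end slopes as $h_e$. Lemma A.5 now proves (5).

By (5) and Lemma A.1, each $e\ne o$ has a unique $\beta_e\in\mathbb R$ with $\tilde h_e^{[\beta_e]}=h_e$. Set $\beta_o=0$.

**Step 4: Removing the Translations** Define $\varphi_e=\tilde h_e(\beta_e)$ and

$$\epsilon(x)=B^\top(\Phi(x)-x)-\beta\ \in\ \mathcal A:=\operatorname{Img}(B^\top)-\beta.$$

Then $\epsilon_o=0$ and $\tilde f_e=h_e(y_e+\epsilon_e)+\varphi_e$. Applying the laws edge by edge, conservation gives

$$B\big(h(y+\epsilon)-h(y)+\varphi\big)=0. \tag{6}$$

For each positive vector $c$, the linear equation

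$$B([c]\epsilon+\varphi)=0 \tag{7}$$

has exactly one solution in $\mathcal A$, and it depends continuously on $c$. Equation (6) has this form, with difference quotients for $c$. Hence $\epsilon(x)$ is bounded.

Suppose that $\xi$ either has distinct entries or is adapted to an edge, and let $\epsilon'$ be a subsequential limit of $\epsilon(j\xi)$. If $b_e^\top\xi=0$, then (5) gives $\tilde h_e^{[\beta_e+\epsilon'_e]}=h_e$, so $\epsilon'_e=0$. Passing to the limit in (6) shows that $\epsilon'$ solves (7). Here $c_e$ is the end slope selected by the sign of $b_e^\top\xi$, and $c_e>0$ may be chosen freely where $b_e^\top\xi=0$.

Fix $\xi$ with distinct entries, with corresponding limit $\epsilon^*$ and slopes $c^*$. Let $S$ be the support of $\epsilon^*$, so that $o\notin S$. Suppose that $S$ is nonempty. Let $v_0,\dots,v_r=v$ be a shortest path from $\{s,t\}$ to the set of nodes incident to $S$. Among the edges $k=\{v,v'\}\in S$, choose one that minimizes $|\xi_{v'}-\xi_v|$. Form $\xi'$ from $\xi$ by setting the entries at $v_0,\dots,v_r$ equal to $\xi_{v'}$, and subtracting a constant to restore the ground. Then $\xi'$ is adapted to $k$.

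On every edge of $S\setminus\{k\}$, the signs of $b_e^\top\xi'$ and $b_e^\top\xi$ agree. Indeed, $v_0,\dots,v_{r-1}$ are not incident to $S$, and no other neighbor of $v$ along $S$ has its entry between $\xi_v$ and $\xi_{v'}$. So a limit $\epsilon'$ for $\xi'$ solves (7) with slopes $c'$ that can be chosen equal to $c^*$ on $S$. Since $[c']\epsilon^*=[c^*]\epsilon^*$, uniqueness gives $\epsilon'=\epsilon^*$. But $\epsilon'_k=0$, which contradicts $k\in S$.

Hence $\epsilon^*=0$. This gives $\beta\in\operatorname{Img}(B^\top)$ and, by (7), $B\varphi=0$. Therefore

$$0=\beta^\top\varphi=\sum_e\beta_e\tilde h_e(\beta_e).$$

Each term is positive unless $\beta_e=0$. We conclude that $\beta=0$ and $\tilde N=N$. ∎

## A.3 Proof of Corollary 2.3

Flows on bridges are fixed by conservation. Let $H$ be a maximal 2-connected subgraph. Its flows are the equilibrium flows of $H$ alone, for the input obtained by moving each $u_i$ to the node of $H$ through which $i$ is attached. This input does not depend on any law, and every input of $H$ arises in this way. If each $H$ contains a label, sufficiency follows from Theorem 2.2.

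If some $H$ contains no label, replace one of its laws $h_k$ by $2h_k$. No flow outside $H$ changes. If no flow in $H$ changed either, Theorem 2.2 would apply to $H$. Its unmodified edges would force $\lambda=1$, and then $2h_k=h_k$, which is false. ∎

## A.4 Proof of Corollary 2.4

We use the following result [13, Theorem 1]. Let $\psi$ be real-analytic on $\Theta\times\mathbb R^d$, with $\Theta\subseteq\mathbb R^r$ open. For all $(u_1,\dots,u_{r+1})$ outside a set of measure zero, any $\theta$ with $\psi(\theta,u_i)=0$ for every $i$ has $\psi(\theta,\cdot)\equiv0$.

The Jacobian of $U$ is an invertible grounded Laplacian. By the analytic implicit function theorem,

$$\psi(\theta,u)=\mathrm{FN}(N_\theta,u)_o-\mathrm{FN}(N,u)_o$$

is analytic. So almost surely every $\theta$ that fits the readings satisfies (2), and Theorem 2.2 applies. ∎

## A.5 Proof of Theorem 3.1

Let $h_e(y)=c_ey$, $L=B[c]B^\top$, and $z_e=L^\dagger b_e$, so that $f_e=c_ez_e^\top u$. Suppose that $\eta\in\mathbb R^{\mathcal E}$ satisfies

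$$\eta_e=0\quad\text{and}\quad B[\eta]B^\top z_e=0\qquad\forall e\in\mathcal E_l. \tag{8}$$

Scale $\eta$ so that $\tilde c=c+\eta$ is positive. The network with conductances $\tilde c$ has the same $c_e$ and $z_e$ on the labels, and so the same labeled flows. By sufficiency all flows agree, so $\operatorname{Img}([c]B^\top)=\operatorname{Img}([\tilde c]B^\top)$.

The diagonal matrix $[c][\tilde c]^{-1}$ therefore preserves $\operatorname{Img}(B^\top)$ and its orthogonal complement $\ker(B)$. It maps the signed indicator of each cycle to a multiple of itself, so its entries are constant on each cycle. Any two edges of a 2-connected graph lie on a common cycle, and the entries equal $1$ on the labels. Hence $\eta=0$.

Thus (8) has only the zero solution. It imposes at most $l+l(n-1)$ independent linear conditions, so $ln\ge|\mathcal E|$.

Now let $G$ be complete and $l<n$. Then $B[\eta]B^\top$ ranges over all symmetric operators on $\mathbb 1^\perp$. Those that annihilate $l$ given vectors form a space of dimension at least $\binom{n-l}2$. Only $l$ conditions of (8) remain, so $\binom{n-l}2\le l<n$. This gives $l\ge n-1-\sqrt{2n}$. ∎

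## A.6 Proof of Theorem 4.1

As in [1, Theorem 3.1], the equilibrium flows are the minimizers of $\sum_e\int_0^{f_e}g_e$ subject to $Bf=u$, where $g_e$ is the inverse law. The cost is strictly convex and coercive, so there is exactly one.

Let $k_1,k_2,k_3\in\mathbb R$, and put

$$R_i=e^{k_i},\qquad E_1=R_1+R_2+R_3,\qquad E_2=R_1R_2+R_2R_3+R_3R_1.$$

We claim that if $E_1=E_2$, then

$$\tilde g(k_3)=g(k_3-k_1)+g(k_3-k_2), \tag{9}$$

and likewise for the other two indices.

Place points $A_i$ in the plane at distances $R_i$ from the origin, on rays separated by $2\pi/3$. By the law of tangents, the angle of the triangle $A_1A_2A_3$ at $A_3$ is

$$\alpha=\big(\tfrac\pi6-g(k_3-k_1)\big)+\big(\tfrac\pi6-g(k_3-k_2)\big).$$

The triangle has area $\sqrt3E_2/4$, so

$$\cot\alpha=\frac{(A_1-A_3)^\top(A_2-A_3)}{\sqrt3E_2/2}=\frac{2R_3E_1-E_2}{\sqrt3E_2}=\frac{2R_3-1}{\sqrt3}=\cot\big(\tfrac\pi3-\tilde g(k_3)\big).$$

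The last equality uses $\tanh(k_3/2)=(R_3-1)/(R_3+1)$. Both angles lie in $(0,\pi)$, which proves (9).

Given an equilibrium of $N$, let $j_1$ and $j_2$ be its flows from nodes $1$ and $2$ to node $3$. Choose $k$ with $k_3-k_2=j_1$ and $k_1-k_3=j_2$, and add a common constant to the $k_i$ so that $E_1=E_2$. In $\tilde N$, send $k_3$ from $1$ to $2$, $k_1$ from $2$ to $3$, and $k_2$ from $3$ to $1$. Keep the flows on $14$ and $24$, and keep the potentials $x_1,x_2,x_4$.

Conservation holds with the same input. By (9), $\tilde g(k_3)=g(j_1)-g(j_2)=x_1-x_2$. Since $g$ is odd, the three versions of (9) sum to $\sum_i\tilde g(k_i)=0$. So there is a potential at node $3$ that satisfies the laws on the edges $23$ and $31$. This is therefore the equilibrium of $\tilde N$, and it agrees with that of $N$ on $14$ and $24$. ∎
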